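\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{\bf The Exact Cost of the Proximal Step in\\ Error Compensated Loopless SVRG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error compensated loopless SVRG (EC-LSVRG) solves smooth strongly convex problems in $O(\frac{\kappa}{\delta}\ln\frac1\epsilon)$ iterations, where $\kappa$ is the condition number and $\delta$ is the contraction parameter of its two compressors. With a nonsmooth regularizer, the known bound has $\delta^2$ in place of $\delta$. We determine the true cost of the proximal step. For every convex regularizer, the unmodified method needs $O(\chi\frac{\kappa}{\delta}\ln\frac1\epsilon)$ iterations, where $\chi$ depends on the compressor used for error feedback. We obtain $\chi=\delta^{-1/2}$ for arbitrary contraction compressors and $\chi=\delta^{-1/4}$ for those that do not overshoot. We obtain $\chi=\log_2(2/\delta)$ for those that also preserve signs, such as TopK, and $\chi=1$ for scaled unbiased compressors, such as RandK. All four factors are tight: for small $\delta$, $\kappa\geq1/\delta$ and a suitable second compressor, each class has an instance on which no constant stepsize and no update probability does better. In the third class, Top1 itself attains the logarithm. The upper bounds follow from a dimension-free multiscale inequality for perturbed proximal gradient iterations.
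\end{abstract}

\tableofcontents

\section{Introduction}

We study the distributed composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} P(x):=f(x)+\psi(x),\qquad f:=\frac1n\sum_{\tau=1}^n f^{(\tau)},\qquad f^{(\tau)}:=\frac1m\sum_{i=1}^m f_i^{(\tau)}.
\end{equation}
Node $\tau$ stores the smooth convex losses $f_1^{(\tau)},\dots,f_m^{(\tau)}$. The regularizer $\psi$ is proper, closed and convex, and may encode constraints. We fix a minimizer $x^*$ and write $P^*=P(x^*)$.

To save communication, the nodes pass their messages through a \emph{contraction compressor}. This is a possibly random map $Q$ such that, for some $\delta\in(0,1]$,
\begin{equation}\label{eq:contraction}
\E\|v-Q(v)\|^2\leq(1-\delta)\|v\|^2\qquad\text{for all }v\in\R^d.
\end{equation}
Error feedback \citep{Seide14} stores the part of a message that was not sent and adds it to the next message. When $\psi=0$, the stored errors telescope, and the iterates stay close to a virtual sequence that takes uncompressed steps. This observation underlies the theory of the method \citep{Stich18,Karimireddy19,Stich19,Gorbunov20}. Tight analyses without a proximal step were given by \citet{Thomsen25,Thomsen26}.

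A proximal step breaks the telescoping. \citet{Qian21} combined error feedback with loopless SVRG \citep{Kovalev19} and proved linear convergence of the resulting method, EC-LSVRG, for problem \eqref{eq:problem}. Their complexity bound is proportional to $1/\delta$ when $\psi=0$ and to $1/\delta^2$ in general. For their dual methods it is proportional to $1/\delta$ in both cases. \citet{Qian23} took this gap as a sign that error feedback may be better suited to primal-dual methods. \citet{Gao25} attribute the difficulty to the classical update and its analysis, and replace that update by dual averaging. Methods that compress gradient differences also accommodate a regularizer \citep{Fatkhullin21,Condat22}, and accelerated methods improve the dependence on the condition number \citep{QianRZ20,Qian23}.

These improvements all change the algorithm. To our knowledge, it has remained open whether a proximal step really slows down EC-LSVRG, and by how much. We answer this question. The answer depends on properties of the compressor that \eqref{eq:contraction} does not capture.

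\subsection{Contributions}

Let $L_f\leq\bar L\leq L$ be the smoothness constants of $f$, $f^{(\tau)}$ and $f_i^{(\tau)}$, and let $\mu$ be the strong convexity parameter. EC-LSVRG uses a compressor $Q$ for error feedback, a compressor $Q_1$ to learn gradient shifts, and a probability $p$ of updating its reference point. In this summary, both compressors have parameter $\delta\leq1/2$, and the upper bounds use $p=\delta$.

\subsubsection{Upper bounds}

The iteration complexities of \citet{Qian21} are $\ln\frac1\epsilon$ times
\[
O\Big(\frac1\delta+\frac{L}{n\mu}+\frac{\sqrt{L_f\bar L}}{\delta\mu}+\frac{\sqrt{L_fL}}{\sqrt\delta\mu}\Big)\quad\text{if }\psi=0,
\qquad
O\Big(\frac1\delta+\frac{\bar L}{\delta^2\mu}+\frac{L}{\delta\mu}\Big)\quad\text{in general}.
\]

\paragraph{Strongly convex case.} For the same algorithm and every $\psi$, we prove the last-iterate complexity
\[
O\bigg(\Big(\frac1\delta+\chi\Big(\frac{\sqrt{L_f\bar L}}{\delta\mu}+\frac{\sqrt{L_fL}}{\sqrt\delta\mu}\Big)\Big)\ln\frac1\epsilon\bigg),
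\]
with $\chi$ as in Table~\ref{tab:main}. For every compressor in the experiments of \citet{Qian21}, this is within a factor $O(\log\frac1\delta)$ of their bound for $\psi=0$. The regularizer need not be separable, polyhedral or Lipschitz. If $Q$ and $Q_1$ are both scaled unbiased compressors, we obtain $O((\frac1\delta+\frac{L_f}{\delta\mu}+\frac{L}{n\mu})\ln\frac1\epsilon)$. This is the improved bound that they prove in that setting for $\psi=0$.

\paragraph{Non-strongly convex case.} The averaged iterate has complexity $O(\chi(\sqrt{L_f\bar L}/\delta+\sqrt{L_fL/\delta})/\epsilon)$, where we suppress the dependence on the initial point.

\begin{table}[t]
\centering
\begin{tabular}{lllcc}
\toprule
Class of $Q$ & Examples & $\chi$ & Previous bound & Exact order\\
\midrule
I: contraction & & $\delta^{-1/2}$ & $\kappa/\delta^2$ & $\kappa/\delta^{3/2}$\\
II: non-overshooting & projections & $\delta^{-1/4}$ & $\kappa/\delta^2$ & $\kappa/\delta^{5/4}$\\
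III: also sign-preserving & TopK, scaled sign & $\log_2(2/\delta)$ & $\kappa/\delta^2$ & $\kappa\log(1/\delta)/\delta$\\
IV: scaled unbiased & RandK & $1$ & $\kappa/\delta^2$ & $\kappa/\delta$\\
\bottomrule
\end{tabular}
\caption{Coefficient of $\ln\frac1\epsilon$ in the complexity of optimally tuned EC-LSVRG, for small $\delta$, $L_f=\bar L=L$ and $\kappa=L/\mu\geq1/\delta$. The worst case is taken over problems, over $Q$ in the class, and over $Q_1$ with parameter $\delta$. For $\psi=0$ the coefficient is $O(\kappa/\delta)$ in every class.}
\label{tab:main}
\end{table}

\subsubsection{Lower bounds}

Let $\delta$ be small, $L/\mu\geq1/\delta$ and $Q_1(v)=\delta v$. For each class, we give a quadratic problem over a convex cone and a compressor $Q$ in the class with two properties, valid for every $p$. First, EC-LSVRG diverges whenever its stepsize exceeds a constant times $\delta/(\chi L)$. Second, it needs $\Omega(\frac{\chi L}{\delta\mu}\ln\frac1\epsilon)$ iterations with any constant stepsize. In Class III we can take $Q$ to be Top1. So the composite case is strictly harder for this method than the smooth case, even with Top1. These lower bounds concern EC-LSVRG, and not all algorithms for \eqref{eq:problem}.

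\subsection{Compression methods}

\begin{definition}\label{def:classes}
Class I consists of all compressors satisfying \eqref{eq:contraction}. Such a compressor belongs to
\begin{itemize}
\item Class II if $\E\|Q(v)\|^2\leq\E\ip{Q(v)}{v}$ for all $v$;
\item Class III if it is in Class II and $v_j\,\E[Q(v)_j]\geq0$ for all $v$ and all coordinates $j$;
\item Class IV if $\E[Q(v)]=\delta v$ for all $v$.
\end{itemize}
For Classes I--IV we set $\chi=\delta^{-1/2}$, $\delta^{-1/4}$, $\log_2(2/\delta)$ and $1$, respectively.
\end{definition}

The classes are nested, since in Class IV inequality \eqref{eq:contraction} reads $\E\|Q(v)\|^2\leq\delta\|v\|^2$.

\medskip\noindent{\bf Sparsifiers and signs.} TopK keeps the $K$ entries of largest magnitude, with ties resolved in favor of smaller indices. It is in Class III with $\delta=K/d$. The scaled sign $\frac{\|v\|_1}{d}\operatorname{sign}(v)$ is also in Class III.

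\medskip\noindent{\bf Unbiased compressors and compositions.} Suppose $\E\tilde Q(v)=v$ and $\E\|\tilde Q(v)\|^2\leq(\omega+1)\|v\|^2$. Then $\tilde Q/(\omega+1)$ is in Class IV. This covers RandK, scaled random dithering and scaled natural compression. The compressors RTopK and NTopK of \citet{Qian21} apply $\tilde Q/(\omega+1)$ to the entries kept by TopK. Their mean is ${\rm TopK}(v)/(\omega+1)$ and their second moment is at most $\|{\rm TopK}(v)\|^2/(\omega+1)$, so they are in Class III.

\medskip\noindent{\bf Repairing a compressor.} Given $y=Q(v)$, set to zero the entries with $y_jv_j<0$. If the resulting $y$ is nonzero, multiply it by $\ip{y}{v}/\|y\|^2$. Neither operation increases $\|v-y\|$ or enlarges the support of $y$. This turns any contraction compressor into one of Class III with the same $\delta$, although it may change the cost of encoding a dense message.

\section{Error Compensated L-SVRG}

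Algorithm~\ref{alg:main} is the method of \citet{Qian21}. All random choices are independent across nodes, iterations and lines. We write $\E_k$ for expectation given everything before iteration $k$. A bold letter denotes a tuple of local vectors, such as $\mathbf e^k=(e_1^k,\dots,e_n^k)$. The same letter without a node index denotes their average. The notation $a\lesssim b$ means that $a\leq Cb$ for an absolute constant $C$.

\begin{algorithm}[h]
\caption{EC-LSVRG \citep{Qian21}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Parameters:} stepsize $\eta>0$, probability $p\in(0,1]$
\STATE {\bf Initialization:} $x^0=w^0\in\operatorname{dom}\psi$, $e_\tau^0=0$, $h_\tau^0\in\R^d$
\FOR{$k=0,1,2,\dots$}
\FOR{each node $\tau$}
\STATE Draw $i$ uniformly from $\{1,\dots,m\}$
\STATE $g_\tau^k=\nabla f_i^{(\tau)}(x^k)-\nabla f_i^{(\tau)}(w^k)+\nabla f^{(\tau)}(w^k)-h_\tau^k$
\STATE $y_\tau^k=Q(e_\tau^k+\eta g_\tau^k)$ and $e_\tau^{k+1}=e_\tau^k+\eta g_\tau^k-y_\tau^k$
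\STATE $z_\tau^k=Q_1(\nabla f^{(\tau)}(w^k)-h_\tau^k)$ and $h_\tau^{k+1}=h_\tau^k+z_\tau^k$
\STATE Broadcast $y_\tau^k$ and $z_\tau^k$
\ENDFOR
\STATE $x^{k+1}=\prox_{\eta\psi}(x^k-y^k-\eta h^k)$
\STATE $w^{k+1}=x^k$ with probability $p$, and $w^{k+1}=w^k$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $\prox_{\eta\psi}(z)$ is the minimizer of $\frac12\|x-z\|^2+\eta\psi(x)$. Since $\E_kg^k=\nabla f(x^k)-h^k$, the update has the form
\begin{equation}\label{eq:perturbed}
x^{k+1}=\prox_{\eta\psi}\big(x^k-\eta\nabla f(x^k)+\xi^k\big)
\end{equation}
with $\xi^k=\eta\E_kg^k-y^k=e^{k+1}-e^k-\eta(g^k-\E_kg^k)$.

\subsection{Perturbed proximal gradient iterations}

Our first theorem applies to any iteration of the form \eqref{eq:perturbed}. It measures how much the perturbations cancel over windows of every dyadic length.

\begin{theorem}\label{th:multiscale}
Let $f$ be convex and $L_f$-smooth, let $\eta\leq1/(2L_f)$, and fix $x^0\in\operatorname{dom}\psi$. Let $x^k$ follow \eqref{eq:perturbed}, where $\xi^k$ is determined by the end of iteration $k$ and $\sum_k(\E\|\xi^k\|^2)^{1/2}<\infty$. Define
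\[
V:=\sum_{k\geq0}\E\|\xi^k\|^2,\qquad
\Xi_\ell:=\frac1\ell\sum_{s\geq0}\E\Big\|\E_s\sum_{k=s}^{s+\ell-1}\xi^k\Big\|^2,\qquad
B:=\sum_{j\geq0}\sqrt{\Xi_{2^j}},
\]
and $Z:=\|x^0-x^*\|^2+\eta(P(x^0)-P^*)+V+B^2$. Set $x^k:=x^*$ for $k<0$. Then
\[
\eta\sum_{k\geq0}\E[P(x^k)-P^*]\leq4Z,
\qquad
\sum_{s\in\mathbb Z}\E\|x^{s+\ell}-x^s\|^2\leq200\,\ell Z\quad\text{for all }\ell\geq1.
\]
\end{theorem}

The series $B$ is modeled on the condition of \citet{Maxwell00} for sums of dependent random variables, and our dyadic recursion follows that of \citet{Peligrad05}. In our setting, the displacement $x^{s+\ell}-x^s$ is a nonlinear function of the perturbations. We bound it by using a past iterate as the comparison point. This device appears in the study of reflected paths \citep{Tanaka79} and of last iterates \citep{Shamir13}.

\subsection{Convergence in the composite case}

\begin{assumption}\label{as:compressors}
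$Q$ belongs to one of Classes I--IV with parameter $\delta$, and $\chi$ is the factor of that class. $Q_1$ is a contraction compressor with parameter $\delta_1$.
\end{assumption}

\begin{assumption}\label{as:functions}
The functions $f$, $f^{(\tau)}$ and $f_i^{(\tau)}$ are convex and smooth with constants $L_f\leq\bar L\leq L$, respectively. For some $\mu\geq0$, we have $P(x)-P^*\geq\frac\mu2\|x-x^*\|^2$ for all $x$.
\end{assumption}

The last condition holds if $f$ or $\psi$ is $\mu$-strongly convex. We define a norm on tuples and a constant $\cL$ by
\begin{equation}\label{eq:norm1}
\nn{\mathbf v}^2:=\frac1n\sum_{\tau}\|v_\tau\|^2,\qquad\cL:=\bar L+\delta L.
\end{equation}
When $Q$ is in Class IV and $\E Q_1(v)=\delta_1v$ for all $v$, we may instead use
\begin{equation}\label{eq:norm2}
\nn{\mathbf v}^2:=\Big\|\frac1n\sum_\tau v_\tau\Big\|^2+\frac2{n^2}\sum_{\tau}\|v_\tau\|^2,\qquad\cL:=L_f+\frac{\delta L}{n}.
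\end{equation}
Let $\mathbf F(x):=(\nabla f^{(\tau)}(x))_{\tau=1}^n$ and $H_k:=\nn{\mathbf h^k-\mathbf F(w^k)}^2$.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:compressors} and~\ref{as:functions} hold, and define
\[
\Phi^k:=\|x^k-x^*\|^2+\|w^k-x^*\|^2+\eta(P(x^k)-P^*)+\chi^2\nn{\mathbf e^k}^2+\frac{\chi^2\eta^2}{\delta\delta_1}H_k.
\]
There are absolute constants $c,C>0$ such that the following holds whenever
\begin{equation}\label{eq:stepsize}
p\leq\delta_1\qquad\text{and}\qquad\eta\leq\frac{c\sqrt{\delta p}}{\chi\sqrt{L_f\cL}}.
\end{equation}
(i) We have $\eta\sum_{k\geq0}\E[P(x^k)-P^*]\leq C\Phi^0$.\\
(ii) If $\mu>0$, then $\E\Phi^k\leq\cT(1-1/\cT)^k\Phi^0$, where $\cT:=C\big(\frac1\delta+\frac1p+\frac1{\eta\mu}\big)$.
\end{theorem}

Substituting the largest admissible stepsize gives the iteration complexity.

\begin{corollary}\label{cor:complexity}
In Theorem~\ref{th:upper}, let $p=\delta\leq\delta_1$ and $\eta=c\delta/(\chi\sqrt{L_f\cL})$.\\
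(i) If $\mu>0$, then $\E[P(x^k)-P^*]\leq\epsilon$ for $k\geq\cT\ln\frac{\cT\Phi^0}{\eta\epsilon}$, and
\[
\cT=O\Big(\frac1\delta+\frac{\chi\sqrt{L_f\cL}}{\delta\mu}\Big).
\]
(ii) For any $\mu\geq0$, we have $\E[P(\frac1k\sum_{i<k}x^i)-P^*]=O\big(\chi\sqrt{L_f\cL}\,\Phi^0/(\delta k)\big)$.
\end{corollary}

\noindent{\bf Remark.} The four factors come from four profiles of $\Xi_\ell$. Up to a common normalization, Lemma~\ref{lm:path} shows that $\Xi_\ell\lesssim1/(\delta\ell)$ in every class. It also gives the bounds $\ell$, $1$ and $\delta\ell$ in Classes II, III and IV. Summing the square root of the best available bound over dyadic $\ell$ gives $\chi$.

\medskip\noindent{\bf Remark.} If the variable is a matrix and $Q$ is a truncated singular value decomposition, Theorem~\ref{th:upper} holds with $\chi=\log_2(2/\delta)$, the norm in \eqref{eq:norm1}, and $\cL=L$. See Appendix~\ref{app:svd}.

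\section{Lower Bounds for Error Compensated L-SVRG}

\begin{theorem}\label{th:lower}
There are absolute constants $\delta_0,C_0>0$ with the following property. Fix one of Classes I--IV, and let $\delta\leq\delta_0$ and $0<\mu\leq\delta L$. There are a compressor $Q$ in that class with parameter $\delta$, an instance of \eqref{eq:problem} with $n=m=1$, and a feasible point $x^0\neq x^*$. In this instance $f$ is a convex $L$-smooth quadratic, and $\psi$ is $\frac\mu2\|\cdot\|^2$ plus the indicator of a closed convex cone. Run Algorithm~\ref{alg:main} with $h^0=0$, $Q_1(v)=\delta v$ and any $p\in(0,1]$. Then, for every outcome of the random choices:\\
(i) If $\eta\geq C_0\delta/(\chi L)$, then $P(x^k)\to\infty$.\\
(ii) For every $\eta>0$, every $k$, and every $\hat x$ in the convex hull of $x^0,\dots,x^k$,
\[
P(\hat x)-P^*\geq\exp\Big(-\frac{2C_0\delta\mu k}{\chi L}\Big)\big(P(x^0)-P^*\big).
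\]
In Class III, $Q$ is Top1 and $d=\lfloor1/\delta\rfloor$. In the other classes, $d=5$.
\end{theorem}

Corollary~\ref{cor:complexity} and Theorem~\ref{th:lower} together give the last column of Table~\ref{tab:main}. They also identify the largest safe stepsize for $p=\delta_1=\delta$, up to an absolute constant.

All four instances work in the same way. The messages push the iterate against the boundary of a cone, and the projection converts these pushes into motion away from the solution. The gradient then grows faster than the shift $h^k$ can follow, which enlarges the next messages.

\medskip\noindent{\bf Remark.} We have not optimized the constants. In particular, $\delta_0$ is extremely small, so the logarithmic lower bound for Top1 is an asymptotic statement. We do not prove a lower bound under the constraint $Q_1=Q$, or for varying stepsizes. Nor do we claim that the separate dependence on $L_f$, $\bar L$ and $L$ is tight.

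\clearpage
\appendix
\part*{Appendix}

Throughout, $\Delta_k:=P(x^k)-P^*$.

\section{Proofs for Perturbed Proximal Gradient Iterations}

\subsection{A lemma}

We start from the standard one-step inequality.

\begin{lemma}\label{lm:step}
If $\eta\leq1/(2L_f)$, then for every $u\in\operatorname{dom}\psi$ the iteration \eqref{eq:perturbed} satisfies
\[
\|x^{k+1}-u\|^2\leq\|x^k-u\|^2+2\eta\big(P(u)-P(x^{k+1})\big)+2\ip{\xi^k}{x^k-u}+2\|\xi^k\|^2.
\]
\end{lemma}

\begin{proof}
Write $x,x^+,\xi$ for $x^k,x^{k+1},\xi^k$. Since $x-\eta\nabla f(x)+\xi-x^+\in\eta\,\partial\psi(x^+)$,
\[
\|x^+-u\|^2\leq\|x-u\|^2-\|x^+-x\|^2+2\eta\big(\psi(u)-\psi(x^+)+\ip{\nabla f(x)}{u-x^+}\big)+2\ip{\xi}{x^+-u}.
\]
Convexity and smoothness give $\ip{\nabla f(x)}{u-x^+}\leq f(u)-f(x^+)+\frac{L_f}2\|x^+-x\|^2$. It remains to use $2\ip{\xi}{x^+-x}\leq2\|\xi\|^2+\frac12\|x^+-x\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:multiscale}}

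We may assume $B<\infty$. Set $\xi^k=0$ for $k<0$. The unperturbed update is nonexpansive and fixes $x^*$, so $\|x^{k+1}-x^*\|\leq\|x^k-x^*\|+\|\xi^k\|$. Hence $\sup_k\E\|x^k-x^*\|^2<\infty$, and the series
\[
W:=\sum_{k\geq0}\E\ip{\xi^k}{x^k-x^*},\qquad
W_\ell:=\frac1\ell\sum_{s\in\mathbb Z}\ \sum_{k=s}^{s+\ell-1}\E\ip{\xi^k}{x^k-x^s}
\]
converge absolutely. Note that $W_1=0$. Exchanging the sums gives
\[
W_\ell=\sum_{k\geq0}\E\Big\langle\xi^k,\,x^k-\frac1\ell\sum_{s=k-\ell+1}^kx^s\Big\rangle.
\]
Since $x^s=x^*$ for $s<0$, dominated convergence shows that $W_\ell\to W$ as $\ell\to\infty$.

Let $S:=2\eta\sum_{k\geq0}\E\Delta_k$ and $r:=\|x^0-x^*\|$. Summing Lemma~\ref{lm:step} with $u=x^*$ gives
\begin{equation}\label{eq:S}
S\leq r^2+2\eta\Delta_0+2V+2W<\infty.
\end{equation}

\paragraph{One window.} For $s\geq0$, sum Lemma~\ref{lm:step} over $s\leq k<s+\ell$ with $u=x^s$. As $P(x^{k+1})\geq P^*$,
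\[
\|x^{s+\ell}-x^s\|^2\leq2\eta\ell\Delta_s+2\sum_{k=s}^{s+\ell-1}\big(\ip{\xi^k}{x^k-x^s}+\|\xi^k\|^2\big).
\]
For $-\ell\leq s<0$, we have $x^s=x^*$. Summing from $k=0$ then gives the same bound with $r^2$ in place of $2\eta\ell\Delta_s$. For $s<-\ell$, the displacement and the sum both vanish. With $A:=r^2+S+2V$, we conclude that
\begin{equation}\label{eq:XY}
X_\ell:=\frac1\ell\sum_{s\in\mathbb Z}\E\|x^{s+\ell}-x^s\|^2\leq A+2W_\ell=:Y_\ell.
\end{equation}

\paragraph{Doubling the window.} Split each window of length $2\ell$ at its midpoint $s$. In the second half, write $x^k-x^{s-\ell}=(x^k-x^s)+(x^s-x^{s-\ell})$. The last difference vanishes for $s<0$, and it is known before iteration $s$. By the Cauchy--Schwarz inequality,
\[
W_{2\ell}=W_\ell+\frac1{2\ell}\sum_{s\geq0}\E\Big\langle\E_s\sum_{k=s}^{s+\ell-1}\xi^k,\ x^s-x^{s-\ell}\Big\rangle\leq W_\ell+\frac12\sqrt{\Xi_\ell X_\ell}.
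\]
Together with \eqref{eq:XY}, this gives $Y_{2\ell}\leq Y_\ell+\sqrt{\Xi_\ell Y_\ell}$, so $\sqrt{Y_{2\ell}}\leq\sqrt{Y_\ell}+\frac12\sqrt{\Xi_\ell}$. Since $Y_1=A$,
\begin{equation}\label{eq:dyadic}
Y_{2^j}\leq(\sqrt A+B/2)^2\qquad\text{for all }j\geq0.
\end{equation}

\paragraph{Conclusion.} Letting $j\to\infty$ in \eqref{eq:dyadic} yields $2W\leq B\sqrt A+B^2/4\leq A/2+3B^2/4$. By \eqref{eq:S}, we have $A\leq2r^2+2\eta\Delta_0+4V+2W$. Therefore
\[
A\leq4r^2+4\eta\Delta_0+8V+\tfrac32B^2\leq8Z.
\]
The first claim follows from $S\leq A$. Moreover, $X_{2^j}\leq2A+B^2/2\leq16Z$. By Minkowski's inequality, $\sqrt{\ell X_\ell}$ is subadditive in $\ell$. Expanding $\ell$ in binary, we get
\[
\sqrt{\ell X_\ell}\leq4\sqrt Z\sum_{j:\,2^j\leq\ell}2^{j/2}\leq14\sqrt{\ell Z},
\]
which proves the second claim.\qed

\section{Proofs for EC-LSVRG in the Composite Case}

\subsection{Lemmas}

Let $\mathbf Q$ and $\mathbf Q_1$ apply $Q$ and $Q_1$ independently to each member of a tuple.

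\begin{lemma}\label{lm:norm}
For \eqref{eq:norm1}, and for \eqref{eq:norm2} when it applies, we have $\|v\|\leq\nn{\mathbf v}$ and
\begin{gather}
\E\nn{\mathbf v-\mathbf Q(\mathbf v)}^2\leq(1-\tfrac\delta2)\nn{\mathbf v}^2,\qquad
\E\nn{\mathbf v-\mathbf Q_1(\mathbf v)}^2\leq(1-\tfrac{\delta_1}2)\nn{\mathbf v}^2,\label{eq:tuple}\\
\nn{\mathbf F(x^k)-\mathbf F(w^k)}^2+\delta\,\E_k\nn{\mathbf g^k-\E_k\mathbf g^k}^2\leq3L_f\cL\|x^k-w^k\|^2.\label{eq:grad}
\end{gather}
\end{lemma}

\begin{proof}
The bound $\|v\|\leq\nn{\mathbf v}$ is clear, as is \eqref{eq:tuple} for \eqref{eq:norm1}. In Class IV, the vectors $v_\tau-Q(v_\tau)$ are independent, with means $(1-\delta)v_\tau$ and variances at most $\delta(1-\delta)\|v_\tau\|^2$. So for \eqref{eq:norm2},
\[
\E\nn{\mathbf v-\mathbf Q(\mathbf v)}^2\leq(1-\delta)^2\|v\|^2+\frac{(1-\delta)(2+\delta)}{n^2}\sum_\tau\|v_\tau\|^2\leq(1-\tfrac\delta2)\nn{\mathbf v}^2.
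\]
The same computation applies to $\mathbf Q_1$.

Cocoercivity and $\ip{\nabla f(x)-\nabla f(w)}{x-w}\leq L_f\|x-w\|^2$ give
\begin{align*}
\frac1n\sum_\tau\|\nabla f^{(\tau)}(x)-\nabla f^{(\tau)}(w)\|^2&\leq\bar LL_f\|x-w\|^2,\\
\frac1{nm}\sum_{\tau,i}\|\nabla f_i^{(\tau)}(x)-\nabla f_i^{(\tau)}(w)\|^2&\leq LL_f\|x-w\|^2.
\end{align*}
This proves \eqref{eq:grad} for \eqref{eq:norm1}. All local functions are convex, so each is also $nL_f$-smooth, and we may replace $\bar L$ by $nL_f$ above. For \eqref{eq:norm2}, the first term of \eqref{eq:grad} is thus at most $3L_f^2\|x^k-w^k\|^2$. By independence across nodes, the second is at most $\frac{3\delta}nLL_f\|x^k-w^k\|^2$.
\end{proof}

The next lemma describes the path of the errors for arbitrary inputs. This is where the four classes differ.

\begin{lemma}\label{lm:path}
Let $\mathbf a^k$ be square integrable inputs that vanish for all large $k$. Suppose that $\mathbf a^k$ is drawn in iteration $k$, before the compressor is applied. For a fixed $\mathbf e^0$, set
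\[
\mathbf v^k=\mathbf e^k+\mathbf a^k,\qquad\mathbf y^k=\mathbf Q(\mathbf v^k),\qquad\mathbf e^{k+1}=\mathbf v^k-\mathbf y^k,\qquad\xi^k=\E_ka^k-y^k.
\]
Define
\[
D:=\nn{\mathbf e^0}^2+\sum_{k\geq0}D_k,\qquad D_k:=\E\Big[\frac1\delta\nn{\E_k\mathbf a^k}^2+\nn{\mathbf a^k-\E_k\mathbf a^k}^2\Big].
\]
Then $\sum_k\E\nn{\mathbf e^k}^2\leq20D/\delta$. The sequence $\xi^k$ meets the summability condition of Theorem~\ref{th:multiscale}, and $V+B^2\lesssim\chi^2D$.
\end{lemma}

\begin{proof}
Separating the mean of $\mathbf a^k$ and using Young's inequality, we get
\[
\E\nn{\mathbf v^k}^2\leq(1+\tfrac\delta4)\E\nn{\mathbf e^k}^2+5D_k.
\]
By \eqref{eq:tuple}, it follows that $\E\nn{\mathbf e^{k+1}}^2\leq(1-\frac\delta4)\E\nn{\mathbf e^k}^2+5D_k$. Summing these two inequalities over $k$ gives
\begin{equation}\label{eq:energy}
\sum_k\E\nn{\mathbf e^k}^2\leq\frac{20D}\delta,\qquad
\sum_k\E\big[\nn{\mathbf v^k}^2-\nn{\mathbf e^{k+1}}^2\big]\leq10D.
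\end{equation}
We also have $\sum_k\E\nn{\mathbf a^k}^2\leq D$ and $\xi^k=e^{k+1}-e^k-(a^k-\E_ka^k)$. Once the inputs vanish, $\E\nn{\mathbf e^k}^2$ decays geometrically, which gives the summability. The terms $a^k-\E_ka^k$ do not contribute to $\Xi_\ell$, so in every class
\begin{equation}\label{eq:long}
\Xi_\ell\leq\frac1\ell\sum_{s\geq0}\E\|e^{s+\ell}-e^s\|^2\lesssim\frac{D}{\delta\ell}.
\end{equation}

\emph{Class I.} By \eqref{eq:energy} and \eqref{eq:long}, $V\lesssim D/\delta$ and $B\lesssim\sqrt{D/\delta}$.

\emph{Class II.} Here the norm is \eqref{eq:norm1}. The defining inequality of the class implies
\begin{equation}\label{eq:dissipation}
\E\|Q(v)\|^2\leq\E\ip{Q(v)}{v}\leq\|v\|^2-\E\|v-Q(v)\|^2.
\end{equation}
So \eqref{eq:energy} gives $\sum_k\E\nn{\mathbf y^k}^2\leq10D$, and hence $V\lesssim D$. By the Cauchy--Schwarz inequality, $\Xi_\ell\leq\ell V\lesssim\ell D$. Thus
\[
B\lesssim\sqrt D\sum_{j\geq0}\min\{2^{j/2},(\delta2^j)^{-1/2}\}\lesssim\delta^{-1/4}\sqrt D.
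\]

\emph{Class III.} As before, $V\lesssim D$. For $z\geq0$ define
\[
\phi_z(t):=\begin{cases}(t-z)^2,&t\geq z/2,\\ z^2/2-t|t|,&t\leq z/2,\end{cases}
\]
and for $z<0$ let $\phi_z(t):=\phi_{-z}(-t)$. The derivative $\phi_z'$ is $2$-Lipschitz and vanishes at $0$, so $|\phi_z'(t)|\leq2|t|$. Also $\phi_z(z)=0$ and $\phi_z(t)\geq\frac13(t-z)^2$. For $z\geq0$, the last bound follows on $[0,z/2]$ by checking the endpoints of a concave function, and for $t<0$ from $(z+|t|)^2\leq3(z^2/2+t^2)$.

For vectors, let $\Psi_z(v):=\sum_j\phi_{z_j}(v_j)$. Every random vector $b$ satisfies
\[
\E\Psi_z(v+b)\leq\Psi_z(v)+2\sum_j|v_j|\,|\E b_j|+\E\|b\|^2.
\]
Fix a node $\tau$ and a time $s$, and take $z=e_\tau^s$. We apply this bound conditionally, twice in each iteration $k\geq s$. Adding the input increases $\Psi_z$ in expectation by at most
\[
2\|e_\tau^k\|\|\E_ka_\tau^k\|+\E_k\|a_\tau^k\|^2.
\]
For $b=-Q(v)$, sign preservation gives $\sum_j|v_j||\E b_j|=\E\ip{Q(v)}{v}$, to which \eqref{eq:dissipation} applies. Therefore
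\[
\frac13\E\|e_\tau^{s+\ell}-e_\tau^s\|^2\leq\sum_{k=s}^{s+\ell-1}\E\Big[\delta\|e_\tau^k\|^2+\frac1\delta\|\E_ka_\tau^k\|^2+\|a_\tau^k\|^2+3\big(\|v_\tau^k\|^2-\|e_\tau^{k+1}\|^2\big)\Big].
\]
Average over $\tau$ and sum over $s$. Each expectation on the right is nonnegative and occurs at most $\ell$ times. By \eqref{eq:energy} and the first inequality of \eqref{eq:long}, we get $\Xi_\ell\lesssim D$. Thus
\[
B\lesssim\sqrt D\sum_{j\geq0}\min\{1,(\delta2^j)^{-1/2}\}\lesssim\log_2(2/\delta)\sqrt D.
\]

\emph{Class IV.} For either norm, independence across nodes gives
\[
\E\big[\|y^k\|^2\mid\mathbf v^k\big]\leq\delta^2\|v^k\|^2+\frac\delta{n^2}\sum_\tau\|v_\tau^k\|^2\leq2\delta\nn{\mathbf v^k}^2.
\]
So $V\lesssim D$ by \eqref{eq:energy}. Moreover, $\E_k\xi^k=(1-\delta)\E_ka^k-\delta e^k$, and hence $\sum_k\E\|\E_k\xi^k\|^2\lesssim\delta D$. The tower property and the Cauchy--Schwarz inequality give $\Xi_\ell\lesssim\ell\delta D$. Thus
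\[
B\lesssim\sqrt D\sum_{j\geq0}\min\{(\delta2^j)^{1/2},(\delta2^j)^{-1/2}\}\lesssim\sqrt D.\qedhere
\]
\end{proof}

The following recursion is a variant of one in \citet{Qian21}. We express its driving term through $\|x^k-w^k\|^2$, as is done for the variance of nonconvex SVRG \citep{Reddi16}. This lets us use the displacement bound of Theorem~\ref{th:multiscale}.

\begin{lemma}\label{lm:shift}
Let $p\leq\delta_1$ and $M:=\sum_{k<T}\E\|x^k-w^k\|^2$. Then $\sum_{k<T}\E H_k\leq4H_0/\delta_1+60L_f\cL M$.
\end{lemma}

\begin{proof}
By the update of $w^k$, Young's inequality and Lemma~\ref{lm:norm},
\begin{align*}
\E_kH_{k+1}&=(1-p)\E_k\nn{\mathbf h^{k+1}-\mathbf F(w^k)}^2+p\,\E_k\nn{\mathbf h^{k+1}-\mathbf F(x^k)}^2\\
&\leq(1+\tfrac{\delta_1}4)\E_k\nn{\mathbf h^{k+1}-\mathbf F(w^k)}^2+p(1+\tfrac{4p}{\delta_1})\nn{\mathbf F(x^k)-\mathbf F(w^k)}^2\\
&\leq(1-\tfrac{\delta_1}4)H_k+15\delta_1L_f\cL\|x^k-w^k\|^2.
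\end{align*}
Sum over $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

We allow any initial state $(x^0,w^0,\mathbf e^0,\mathbf h^0)$ with $x^0\in\operatorname{dom}\psi$. Since $\cL\geq L_f$ and $\chi\geq1$, condition \eqref{eq:stepsize} with $c\leq1/2$ implies $\eta\leq1/(2L_f)$.

Fix $T$. Let $\mathbf a^k=\eta\mathbf g^k$ for $k<T$ and $\mathbf a^k=0$ for $k\geq T$. Define the errors and $\xi^k$ as in Lemma~\ref{lm:path}, and the iterates by \eqref{eq:perturbed}. This process agrees with Algorithm~\ref{alg:main} up to time $T$. All its variables are square integrable, by induction. So Theorem~\ref{th:multiscale} applies, and $Z<\infty$.

\paragraph{Distance to the reference point.} Let $\bar x^0=x^*$ and $\bar x^{k+1}=(1-p)\bar x^k+px^k$. With the convention for negative indices, $\bar x^k=\sum_{\ell\geq1}p(1-p)^{\ell-1}x^{k-\ell}$. By convexity and Theorem~\ref{th:multiscale},
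\[
\sum_{k<T}\E\|x^k-\bar x^k\|^2\leq200Z\sum_{\ell\geq1}p(1-p)^{\ell-1}\ell=\frac{200Z}p.
\]
Next, by Young's inequality,
\begin{align*}
\E_k\|w^{k+1}-\bar x^{k+1}\|^2&=p(1-p)^2\|x^k-\bar x^k\|^2+(1-p)\|w^k-\bar x^k-p(x^k-\bar x^k)\|^2\\
&\leq(1-\tfrac p2)\|w^k-\bar x^k\|^2+3p\|x^k-\bar x^k\|^2.
\end{align*}
Summing this recursion and combining the two bounds, we obtain
\begin{equation}\label{eq:M}
M=\sum_{k<T}\E\|x^k-w^k\|^2\lesssim\frac{Z+\|w^0-x^*\|^2}p\leq\frac{Z+\Phi^0}p.
\end{equation}

\paragraph{Proof of (i).} We have $\E_k\mathbf g^k=(\mathbf F(x^k)-\mathbf F(w^k))+(\mathbf F(w^k)-\mathbf h^k)$. So \eqref{eq:grad} and Lemma~\ref{lm:shift} give
\[
D+\frac{\eta^2}\delta\sum_{k<T}\E H_k\lesssim\nn{\mathbf e^0}^2+\frac{\eta^2}{\delta\delta_1}H_0+\frac{\eta^2L_f\cL}\delta M.
\]
Multiply by $\chi^2$ and use \eqref{eq:stepsize} and \eqref{eq:M}:
\begin{equation}\label{eq:close}
\chi^2D+\frac{\chi^2\eta^2}\delta\sum_{k<T}\E H_k\lesssim\Phi^0+c^2Z.
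\end{equation}
By Lemma~\ref{lm:path}, $Z\lesssim\Phi^0+\chi^2D\lesssim\Phi^0+c^2Z$, with constants independent of $c$. For a small enough absolute $c$, it follows that $Z\lesssim\Phi^0$. Theorem~\ref{th:multiscale} now gives $\eta\sum_{k<T}\E\Delta_k\lesssim\Phi^0$. Let $T\to\infty$.

\paragraph{Proof of (ii).} By (i) and Assumption~\ref{as:functions}, $\sum_k\E\|x^k-x^*\|^2\lesssim\Phi^0/(\eta\mu)$. The update of $w^k$ gives
\[
\sum_k\E\|w^k-x^*\|^2\leq\frac{\Phi^0}p+\sum_k\E\|x^k-x^*\|^2.
\]
By Lemma~\ref{lm:path} and \eqref{eq:close}, the expectations of the last two terms of $\Phi^k$ sum to $O(\Phi^0/\delta)$ and $O(\Phi^0/\delta_1)$. Since $p\leq\delta_1$, we get $\sum_{k\geq0}\E\Phi^k\leq\cT\Phi^0$ for a suitable absolute $C$.

We finish with the argument of \citet{Datko70}. The states of the algorithm form a time-homogeneous Markov chain, and the last bound holds from every initial state. So the tail sums $\Sigma_k:=\sum_{i\geq k}\E\Phi^i$ satisfy $\Sigma_k\leq\cT\,\E\Phi^k=\cT(\Sigma_k-\Sigma_{k+1})$. Hence
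\[
\E\Phi^k\leq\Sigma_k\leq(1-1/\cT)^k\Sigma_0\leq\cT(1-1/\cT)^k\Phi^0.
\]
This completes the proof.\qed

\subsection{Truncated singular value decomposition}\label{app:svd}

Here $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_1$ is the trace norm. A truncated singular value decomposition is in Class II. Let $J(X)$ be the positive part of the symmetric matrix $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. Then $\|J(X)\|=\|X\|$, and the off-diagonal blocks of $J(X)$ are $X/2$ and $X^\top/2$. Taking positive parts is nonexpansive, so
\[
\tfrac1{\sqrt2}\|X-Y\|\leq\|J(X)-J(Y)\|\leq\sqrt2\|X-Y\|.
\]
For positive semidefinite matrices, $\|A-A'\|^2\leq\|A^2-A'^2\|_1$ \citep{Powers70}. H\"older's inequality gives $\|A^2-A'^2\|_1\leq\|A-A'\|(\|A\|+\|A'\|)$. Removing singular components $Y$ from $X$ changes $J(X)^2$ by exactly $\|Y\|^2$ in trace norm. The triangle inequality for the trace norm therefore yields
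\[
\|e_\tau^{s+\ell}-e_\tau^s\|^2\leq2\sum_{k=s}^{s+\ell-1}\Big(\|y_\tau^k\|^2+\sqrt2\|a_\tau^k\|\big(2\|e_\tau^k\|+\|a_\tau^k\|\big)\Big).
\]
Put $D':=\nn{\mathbf e^0}^2+\frac1\delta\sum_k\E\nn{\mathbf a^k}^2\geq D$. As in Class III, we get $\Xi_\ell\lesssim D'$ and $V+B^2\lesssim\log_2^2(2/\delta)D'$. Replacing $D$ by $D'$ in the proof of Theorem~\ref{th:upper} multiplies the sampling variance by $1/\delta$. This replaces $\bar L+\delta L$ by $\bar L+L\leq2L$, and the rest of the proof is unchanged.

\section{Proofs for the Lower Bounds}

Let $\delta\leq1/4$ and $N:=\lfloor1/\delta\rfloor-1$. Then $\frac1{2\delta}\leq N\leq\frac1\delta-1$ and $(1-\delta)^N\geq1/e$. Scalars with negative indices are taken to be zero.

\begin{definition}\label{def:ratchet}
Let $\cC$ be a closed convex cone and $u$ a unit vector. Feed error feedback with multiples of $u$:
\[
e^0=0,\qquad y^k=Q(e^k+a_ku),\qquad e^{k+1}=e^k+a_ku-y^k.
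\]
We call $(Q,\cC,u)$ a $(\beta,b)$-\emph{ratchet} if the following holds for every outcome of $Q$. After each step $k$ with $a_0,\dots,a_k>0$, one can select $q^k\in\cC$ such that
\begin{itemize}
\item[(R1)] $\ip{q^k}{u}\leq1$, and $\frac12\ip ux\leq\ip{q^k}x\leq2\ip ux$ for all $x\in\cC$;
\item[(R2)] if $k\geq1$, then $\ip{q^k}x\geq(1-\beta\delta)\ip{q^{k-1}}x$ for all $x\in\cC$;
\item[(R3)] $-\ip{q^k}{y^k}\geq b\delta\sum_{k-N<j\leq k}a_j$.
\end{itemize}
\end{definition}

Condition (R1) implies that $\ip ux\geq0$ on $\cC$.

\subsection{Lemmas}

\begin{lemma}\label{lm:top1}
Let $N':=\lfloor(N-1)/2\rfloor$ and $b:=\frac12\sum_{l=1}^{N'}\frac1l-1$, and suppose that $b>0$. Then Top1 on $\R^N$ is part of a $(16,b)$-ratchet.
\end{lemma}

\begin{proof}
Index the coordinates by $0,\dots,N-1$, and let $u=(1,\dots,1)/\sqrt N$. Let $\cC$ be the cone generated by the vectors $q^0,\dots,q^{N-1}$, where for every $k\geq0$
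\[
(q^k)_j:=\frac1{\sqrt N}\Big(1-\frac12\sum_{l=1}^{N'}\frac1l\cos\frac{2\pi l(j-k)}N\Big).
\]
By orthogonality of the discrete Fourier basis, $\ip{q^k}u=1$ and
\[
\ip{q^k}{q^i}=R\Big(\frac{2\pi(k-i)}N\Big),\qquad R(\varphi):=1+\frac18\sum_{l=1}^{N'}\frac{\cos l\varphi}{l^2}.
\]
Since $|R-1|\leq\pi^2/48<1/4$, (R1) holds on the generators and hence on $\cC$. The classical uniform bound $|\sum_{l=1}^{N'}\frac{\sin l\varphi}l|\leq1+\pi$ gives $|R'|\leq(1+\pi)/8$. Therefore
\[
|\ip{q^k-q^{k-1}}{q^i}|\leq\frac4N\leq8\delta\leq16\delta\ip{q^{k-1}}{q^i},
\]
which proves (R2).

Each input adds the same positive amount to every coordinate. So Top1 selects the coordinate that has waited longest, and it visits the coordinates in cyclic order. Thus $y^k$ is supported on coordinate $k\bmod N$, where it equals $N^{-1/2}\sum_{k-N<j\leq k}a_j$. The same coordinate of $q^k$ equals $-b/\sqrt N$. Since $1/N\geq\delta$, (R3) follows.
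\end{proof}

\begin{lemma}\label{lm:cones}
For all sufficiently small $\delta$, there are ratchets in $\R^4$ with the following parameters:
\[
\text{Class I: }(16,\tfrac18\delta^{-1/2}),\qquad\text{Class II: }(16,\tfrac18\delta^{-1/4}),\qquad\text{Class IV: }(5\cdot10^5,64).
\]
\end{lemma}

\begin{proof}
Write $x=(x_1,x_2,x_\perp)$ with $x_\perp\in\R^2$. For some $\alpha\leq1/2$ and unit vectors $\nu_k\in\R^2$ chosen below, take
\[
u=\tfrac1{\sqrt2}(1,1,0),\qquad\cC=\{x:\ x_1=0,\ \|x_\perp\|\leq\alpha x_2\},\qquad q^k=(0,1,\alpha\nu_k).
\]
On $\cC$ we have $\ip ux=x_2/\sqrt2$ and $\frac34x_2\leq\ip{q^k}x\leq\frac54x_2$. This gives (R1). It also shows that (R2) holds whenever
\begin{equation}\label{eq:R2}
\tfrac43\alpha^2\|\nu_k-\nu_{k-1}\|\leq\beta\delta.
\end{equation}
Let $\zeta(v):=v_\perp/\|v_\perp\|$, and let $\zeta(v)$ be a fixed unit vector $\zeta_0$ if $v_\perp=0$. Let $O_\vartheta$ be the rotation of the plane by the angle $\vartheta$.

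\emph{Classes I and II.} Define $\theta\in(0,\pi/2)$ by $\sin^2\theta=6\delta$, and set
\[
Q(v):=v-\rho(v)\big(1,2,O_\vartheta\zeta(v)\big),\qquad\rho(v):=\tfrac16\big(v_1+2v_2+\|v_\perp\|\cos\theta\big).
\]
By the Cauchy--Schwarz inequality,
\[
\|v-Q(v)\|^2=6\rho(v)^2\leq\tfrac16(5+\cos^2\theta)\|v\|^2=(1-\delta)\|v\|^2.
\]
For Class I, take $\vartheta=\pi$. For Class II, take $\vartheta=\theta$. In the latter case, $v-Q(v)$ is the orthogonal projection of $v$ onto the line through $(1,2,O_\theta\zeta(v))$, so $\|Q(v)\|^2=\ip{Q(v)}v$. Let $\sigma:=\sin(\vartheta/2)$. Then $\sigma=1$ in Class I and $\sigma\geq\frac12\sin\theta\geq\sqrt\delta$ in Class II. Set $\alpha:=\sqrt{\delta/\sigma}$, which is at most $1/2$ for small $\delta$.

Let $\zeta_k:=O_\vartheta^k\zeta_0$ and $\delta':=(1-\cos\theta)/6\leq\delta$. For positive inputs, induction gives $e^k=\rho_k(1,2,\zeta_k)$, where
\[
\rho_0=0,\qquad\rho_{k+1}=(1-\delta')\rho_k+\frac{a_k}{2\sqrt2}>0.
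\]
Consequently, $y_2^k=2\delta'\rho_k$ and $-y_\perp^k=\rho_{k+1}\zeta_{k+1}-\rho_k\zeta_k$.

Choose $\nu_k:=(\zeta_{k+1}-\zeta_k)/(2\sigma)$. Then $\|\nu_k-\nu_{k-1}\|=2\sigma$, so \eqref{eq:R2} holds with $\beta=16$. Also $\ip{\nu_k}{\zeta_{k+1}}=\sigma=-\ip{\nu_k}{\zeta_k}$. Since $\alpha\sigma=\delta/\alpha\geq2\delta'$,
\[
-\ip{q^k}{y^k}=\alpha\sigma(\rho_k+\rho_{k+1})-2\delta'\rho_k\geq\sqrt{\delta\sigma}\,\rho_{k+1}\geq\frac{\sqrt{\delta\sigma}}8\sum_{k-N<j\leq k}a_j.
\]
The last step uses $(1-\delta)^N\geq1/e$ and $2\sqrt2\,e<8$. This is (R3) with $b=\frac18\sqrt{\sigma/\delta}$.

\emph{Class IV.} Let $\nu=\pm O_{\pi/2}\zeta(v)$ with a uniformly random sign, and set
\[
Q(v):=\delta v-\sqrt{\delta(1-\delta)}\,\|v\|\,(0,0,\nu).
\]
Then $\E Q(v)=\delta v$ and $\|v-Q(v)\|^2=(1-\delta)\|v\|^2$. Take $\alpha=400\sqrt\delta$, and let $\nu_k$ be the vector drawn at step $k$. Since $\|\nu_k-\nu_{k-1}\|\leq2$, \eqref{eq:R2} holds with $\beta=5\cdot10^5$. The input $v^k=e^k+a_ku$ satisfies
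\[
v_2^k=\frac1{\sqrt2}\sum_{j\leq k}(1-\delta)^{k-j}a_j\geq\frac14\sum_{k-N<j\leq k}a_j.
\]
As $\nu_k$ is orthogonal to $v_\perp^k$, we get $-\ip{q^k}{y^k}=400\delta\sqrt{1-\delta}\,\|v^k\|-\delta v_2^k\geq256\delta v_2^k$. This is (R3) with $b=64$.
\end{proof}

\begin{lemma}\label{lm:growth}
Let $0<\lambda\leq1/4$, $s_0>0$ and $S_i:=\sum_{j\leq i}s_j$. Suppose that
\begin{equation}\label{eq:growth}
s_{i+1}\geq(1-\lambda)s_i+4\lambda^2S_i
\end{equation}
for $0\leq i<k$. Then $s_i\geq\lambda S_i$ and $s_i\geq s_j/2$ for all $0\leq j\leq i\leq k$.
\end{lemma}

\begin{proof}
The first claim holds for $i=0$. If it holds for $i$, then $(1-\lambda)s_{i+1}\geq(1-\lambda)(1+3\lambda)\lambda S_i\geq\lambda S_i$, which is the claim for $i+1$.

For the second claim, fix $j$ and use induction on $i\geq j$. If $i+1-j\leq1/(2\lambda)$, then $s_{i+1}\geq(1-\lambda)^{i+1-j}s_j\geq s_j/2$. Otherwise $S_i\geq(i+1-j)s_j/2\geq s_j/(4\lambda)$, and so $s_{i+1}\geq(1-\lambda)s_j/2+\lambda s_j\geq s_j/2$.
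\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

For small enough $\delta$, Lemmas~\ref{lm:top1} and~\ref{lm:cones} provide a $(\beta,b)$-ratchet $(Q,\cC,u)$ in the given class with
\[
16\leq\beta\leq5\cdot10^5,\qquad b\geq64,\qquad b\gtrsim\chi,\qquad\lambda:=\beta\delta\leq1/4.
\]
Choose the absolute constant $C_0$ so that $\bar\eta:=C_0\delta/(\chi L)\geq128\beta^2\delta/(bL)$.

\paragraph{The instance.} Append one coordinate $t$, and write the iterates as $(x^k,t_k)$. In Class III, use Top1 on $\R^{N+1}$, which has parameter $1/(N+1)\geq\delta$. In the other classes, extend $Q$ by $t\mapsto\delta t$, which preserves the class. Let $I_\cC$ be zero on $\cC$ and $+\infty$ elsewhere. Define
\[
f(x,t):=\frac L2\big(1+\ip ux\big)^2,\qquad\psi(x,t):=I_\cC(x)+\frac\mu2\big(\|x\|^2+t^2\big),
\]
and start at $(0,1)$. The minimizer is $(0,0)$, the initial gap is $\mu/2$, and
\begin{equation}\label{eq:gap}
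P(x,t)-P^*\geq L\ip ux+\frac\mu2t^2\qquad\text{for }x\in\cC.
\end{equation}
Gradients, shifts, errors and messages all have zero last coordinate. So, with $\Pi_\cC$ denoting projection onto $\cC$,
\[
t_k=(1+\eta\mu)^{-k},\qquad(1+\eta\mu)x^{k+1}=\Pi_\cC(x^k-y^k-\eta h^k).
\]
Let $\gamma(x):=1+\ip ux$. Then $h^k=Lh_ku$, where $h_0=0$ and $h_{k+1}=(1-\delta)h_k+\delta\gamma(w^k)$. The input to error feedback is $a_ku$, with $a_k=\eta L(\gamma(x^k)-h_k)$.

\paragraph{Small stepsizes.} Let $\eta<\bar\eta$. Every convex combination of the first $k+1$ iterates has last coordinate at least $t_k\geq e^{-\bar\eta\mu k}$. So (ii) follows from \eqref{eq:gap}.

\paragraph{Large stepsizes.} Let $\eta\geq\bar\eta$. Put $s_0:=1$ and $s_{i+1}:=1+\ip{q^i}{x^{i+1}}$. By (R1), we have $s_i\geq1$ and $s_i/2\leq\gamma(x^i)\leq2s_i$. We prove by induction that $a_i>0$, so that $q^i$ is defined, and that \eqref{eq:growth} holds for every $i$.

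Assume both statements for $i<k$. Each $w^j$ is one of $x^0,\dots,x^j$, so Lemma~\ref{lm:growth} gives $\gamma(w^j)\leq4s_j$ for $j\leq k$. Hence, for $i\leq k$,
\[
0\leq h_i\leq4\delta S_i\leq\frac{4\delta}\lambda s_i\leq\frac{s_i}4,\qquad a_i\geq\frac{\eta Ls_i}4>0.
\]
The same lemma gives $S_{i-1}\leq(1-\lambda)S_i$. Since $\lambda N\geq8$, we have $S_{k-N}\leq S_k/2$, and so
\[
\sum_{k-N<j\leq k}a_j\geq\frac{\eta L}8S_k.
\]
For every $z$, the vector $z-\Pi_\cC z$ lies in the polar cone of $\cC$. Thus $\ip{q^k}{\Pi_\cC z}\geq\ip{q^k}z$. Using (R1)--(R3) and then $b\geq64$,
\begin{align}
(1+\eta\mu)(s_{k+1}-1)&\geq\ip{q^k}{x^k}-\ip{q^k}{y^k}-\eta Lh_k\ip{q^k}u\nonumber\\
&\geq(1-\lambda)(s_k-1)+\Big(\frac b8-4\Big)\delta\eta LS_k\nonumber\\
&\geq(1-\lambda)(s_k-1)+\frac{b\delta\eta L}{16}S_k.\label{eq:push}
\end{align}
For $k=0$, we use $x^0=0$ in place of (R2).

The quantity $b\delta\eta L/32$ is at least $4\lambda^2$ because $\eta\geq\bar\eta$. It is also at least $\eta\mu$ because $\mu\leq\delta L$. Moreover, $(1-\lambda)s_k+4\lambda^2S_k\leq S_k$. Therefore
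\[
(1+\eta\mu)s_{k+1}\geq(1-\lambda)s_k+(4\lambda^2+\eta\mu)S_k\geq(1+\eta\mu)\big((1-\lambda)s_k+4\lambda^2S_k\big).
\]
This completes the induction. It follows that $s_k\geq\lambda S_k\geq\lambda(1-\lambda)^{-k}\to\infty$, and \eqref{eq:gap} gives (i).

It remains to prove (ii) for $\eta\geq\bar\eta$. For $k\geq1$, we have $S_{k-1}\geq k$. So (R1), \eqref{eq:push} and Bernoulli's inequality give
\[
\ip u{x^k}\geq\frac{s_k-1}2\geq\frac{2k\eta\mu}{1+\eta\mu}\geq2(1-t_k).
\]
The linear inequality $\ip ux\geq2(1-t)$ also holds at the initial point. Hence it holds at every convex combination $(x,t)$ of the iterates, and such a point has $t\leq1$. By \eqref{eq:gap},
\[
P(x,t)-P^*\geq2L(1-t)+\frac\mu2-\mu(1-t)\geq\frac\mu2.
\]
This is the initial gap, so (ii) holds.\qed

\end{document}
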